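\documentclass[onecolumn,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_p}

\begin{document}
\title{Wilson-Cowan Models with Measurable Firing Rates\\ and Heterogeneous Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Wilson-Cowan equations on a non-discrete, second countable, locally compact Abelian group, with integrable kernels and with firing rates that are only bounded and Borel. Given the kernels, we construct an arbitrarily small, continuous, time-independent random perturbation of the thresholds. For each input, almost surely, the perturbed Cauchy problem has a global solution for all such firing rates, all refractory parameters, and all bounded initial data. The solution is unique, and depends continuously on the initial datum in $L^1_{\rm loc}$, if each population has either no refractory term or a firing rate of locally bounded variation. This covers the Heaviside function. The result fails on discrete groups, and bounded variation cannot be replaced by H\"older continuity of any order less than one. On the $p$-adic integers, for H\"older data and firing rates of bounded variation, we give explicit thresholds for which the finite-tree approximations converge at an optimal rate that does not depend on the steepness of the firing rates.
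\end{abstract}

\section{Introduction}

This article is about the well-posedness of the Wilson-Cowan model when the firing rates are not continuous.

The model \cite{WC1}-\cite{WC2} couples the activities $u_E$, $u_I$ of an excitatory and an inhibitory population through the equations
\[
\tau\frac{\partial u_A}{\partial t}=-u_A+(1-r_Au_A)\,S_A\left(w_{AE}\ast u_E-w_{AI}\ast u_I+h_A\right),\qquad A\in\{E,I\}.
\]
Here $w_{AB}$ are the synaptic kernels, $h_A$ the inputs, $r_A$ the refractory parameters, and $S_A$ the firing rates. Z\'u\~niga-Galindo and Zambrano-Luna posed this system on a locally compact Abelian group $\G$. For integrable kernels and bounded Lipschitz firing rates vanishing at zero, they proved local well-posedness, and global well-posedness when $r_E=r_I=0$, see \cite[Theorem 2.5]{ZZ}. For $\G=\Zp$, continuous data, and $r_E=r_I=0$, they also proved, without a rate, that discretizations on finite trees converge, see \cite[Theorem 4.3]{ZZ}.

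The restriction on $r_E$, $r_I$ is easy to remove, see Lemma \ref{Lip}. The Lipschitz condition is the essential one. It is also assumed in recent work on projection methods and on random data for neural fields, see \cite{Av}-\cite{ACDL}, and it excludes the widely used Heaviside firing rate. The known results for that rate concern the related Amari equation. Potthast and beim Graben \cite{PG} obtained existence in a weakened sense for H\"older kernels. The flow can be discontinuous in the uniform norm, see \cite{CP}. The work closest to ours is that of Kr\"uger and Stannat \cite{KS}. They constructed a maximal solution by monotone iteration and showed that uniqueness can fail. They recovered uniqueness under an absolute continuity condition on the solution, and also by adding a suitable time-dependent noise.

We assume neither monotonicity nor any sign condition, and we use no noise in time. We only replace $h_A$ by $h_A+\theta$, where $\theta(x)$ is a small continuous function. This amounts to giving each neuron a slightly different threshold. Our main result is Theorem \ref{Main}. If $\G$ is second countable and non-discrete, then for almost every $\theta$, with respect to a law that depends on the kernels, global solutions exist for \emph{all bounded Borel firing rates}. They are unique and stable in $L^1_{\rm loc}$ provided that
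\begin{equation}\label{R}
\text{for each }A,\text{ either }r_A=0\text{ or }S_A\text{ has locally bounded variation.}
\end{equation}
A single exceptional set serves for all firing rates, refractory parameters, and initial data. In particular, under (\ref{R}) the problem is globally well-posed for a prevalent set of inputs in the sense of \cite{HSY}.

In Section \ref{Sharp} we show that the hypotheses are needed. Exceptional inputs exist, and on discrete groups they can fill an open set of time-independent inputs. Furthermore, the two cases in (\ref{R}) are really different. When $r_E=1$, for each $\alpha<1$ we give a network with an $\alpha$-H\"older firing rate in which, for almost every time-independent input, some initial datum has two solutions, see Theorem \ref{Counter}.

In Section \ref{Padic} we take $\G=\Zp$, kernels and inputs with H\"older regularity $\beta$, and firing rates of bounded variation. For $0<\alpha\le1/2$ with $\alpha<\beta$ we give an explicit $\alpha$-H\"older threshold that makes the problem well-posed. For $\alpha$-H\"older initial data, the discretization on the tree of depth $l$ then has error $O(p^{-\alpha l})$ in $L^1$ on bounded time intervals, see Theorem \ref{Disc}. The constant involves the total variation of the firing rates instead of their slope.

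Two earlier ideas lie behind these results. Wilson and Cowan \cite{WC1} explained the sigmoid as an average of step functions over a distribution of thresholds; Thul, Coombes, and Laing \cite{TCL} studied fronts and bumps for random thresholds without taking this average. Secondly, Catellier and Gubinelli \cite{CG} showed that averaging along an irregular path regularizes ordinary differential equations, and Galeati and Gubinelli \cite{GG} proved that this happens for prevalent paths. In those works the average is taken in time. Here it is taken in space by the synaptic kernels, so an autonomous system stays autonomous.

\section{The Wilson-Cowan equations with measurable firing rates}

In this section we construct the random thresholds and solve the Cauchy problem.

\subsection{The equations on a locally compact Abelian group}

Let $\G$ be a second countable, locally compact Abelian group with Haar measure $dx$, of total mass one if $\G$ is compact. Rescaling time, we take $\tau=1$. The indices $A$, $B$ run over $\{E,I\}$. The norm of a pair is the sum of the norms of its components. For a function $F$ on $\R$, we put $\|F\|_\infty=\sup|F|$.

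In order to include connection matrices, we allow Borel kernels $w_{AB}(x,y)$ such that, for some $k\in L^1(\G)$,
\begin{equation}\label{W}
|w_{AB}(x,y)|\le k(x-y),\quad\text{and}\quad x\mapsto w_{AB}(x,\cdot)\in L^1(\G)\text{ is continuous.}
\end{equation}
All integrable convolution kernels satisfy (\ref{W}), and so do all continuous kernels on a compact group. We set
\[
W_{AB}f(x)=\int_\G w_{AB}(x,y)f(y)\,dy,\qquad (Wu)_A=W_{AE}u_E-W_{AI}u_I .
\]

An \emph{input} is a pair $g=(g_E,g_I)$ of Borel functions on $\G\times[0,\infty)$ that are bounded on each $\G\times[0,T]$. It is \emph{static} if it does not depend on $t$. Given $r_A\in\R$, bounded Borel functions $S_A$, and $u^0\in L^\infty(\G)^2$, we consider
\begin{equation}\label{Cauchy}
\partial_tu_A=-u_A+(1-r_Au_A)\,S_A\big((Wu)_A+g_A\big),\qquad u(\cdot,0)=u^0 .
\end{equation}
A \emph{solution} is a Borel function $u$, bounded on each $\G\times[0,T]$, that satisfies the integrated form of (\ref{Cauchy}) for almost every $x$ and all $t\ge0$. We call $v=Wu$ its \emph{potential}.

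\begin{remark}\label{Linear}
Let $s(x,t)$ and $u^0(x)$ be Borel functions bounded by $M$. The equation $\partial_tu=-u+(1-ru)s$ is a linear ordinary differential equation for each $x$. Its solution satisfies
\begin{equation}\label{apriori}
|u(x,t)|\le\left(|u^0(x)|+t\sup|s|\right)e^{t|r|\sup|s|}.
\end{equation}
Hence $u$ and $\partial_tu$ are bounded on $[0,T]$ in terms of $M$, $r$, $T$. If $\tilde u$ corresponds to $\tilde s$, $\tilde u^0$, also bounded by $M$, then Gronwall's inequality gives, for $t\le T$,
\begin{equation}\label{diff}
|u-\tilde u|(x,t)\le C(M,r,T)\Big(|u^0-\tilde u^0|(x)+\int_0^t|s-\tilde s|(x,t')\,dt'\Big).
\end{equation}
\end{remark}

The following lemma is routine.

\begin{lemma}\label{Lip}
If $S_E$, $S_I$ are bounded and Lipschitz, then (\ref{Cauchy}) has a unique solution for all $r_E$, $r_I$, $g$, $u^0$.
\end{lemma}

\begin{proof}
For a bounded continuous pair $v$ on $\G\times[0,T]$, let $u[v]$ solve the linear equations with $s_A=S_A(v_A+g_A)$. Then $Wu[v]$ is bounded and continuous. By (\ref{diff}),
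\[
\|Wu[v](t)-Wu[\tilde v](t)\|_\infty\le C\int_0^t\|v-\tilde v\|_\infty\,dt',
\]
with $C$ independent of $v$, $\tilde v$. Thus $v\mapsto Wu[v]$ is a contraction for the norm $\sup_te^{-2Ct}\|v(t)\|_\infty$. Its fixed points correspond to the solutions on $[0,T]$, and $T$ is arbitrary.
\end{proof}

To treat non-compact groups we use a weight adapted to the kernels, as in \cite{FI}. Put $\Lambda=1+2\|k\|_1$ and $\check k(x)=k(-x)$. Take a strictly positive $\rho_0\in L^1(\G)$, with $\rho_0=1$ if $\G$ is compact. Let $\rho$ be the multiple of $\sum_{j\ge0}\Lambda^{-j}\check k^{\ast j}\ast\rho_0$ with integral one. Then $\check k\ast\rho\le\Lambda\rho$. We set $dm=\rho\,dx$ and $\|f\|_m=\int|f|\,dm$, so that
\[
\|W_{AB}f\|_m\le\Lambda\|f\|_m .
\]
On bounded subsets of $L^\infty(\G)$, convergence in $L^1(m)$ is the same as convergence in $L^1_{\rm loc}(\G)$. If $\G$ is compact, then $\rho=1$.

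We need two families of functions. Put $\omega(x,x')=\sum_{A,B}\|w_{AB}(x,\cdot)-w_{AB}(x',\cdot)\|_1$ and, for integers $R\ge1$,
\begin{gather*}
\A_R=\big\{a:\G\to\R;\ |a|\le R,\ |a(x)-a(x')|\le R\,\omega(x,x')\text{ for all }x,x'\big\},\\
\Phi=\{\rho\}\cup\Big\{\Lambda^{-1}\int_\G\psi(x)\,w_{AB}(x,\cdot)\,dm(x);\ \|\psi\|_\infty\le1,\ A,B\in\{E,I\}\Big\}.
\end{gather*}
The set $\A_R$ is closed under $\max$ and $\min$, and it contains $(Wu)_A$ if $\|u\|_\infty\le R$. By the Arzel\`a-Ascoli theorem it is compact for locally uniform convergence, and hence in $L^1(m)$.

Every $\varphi\in\Phi$ satisfies $|\varphi|\le\rho$. Moreover, $\Phi$ is totally bounded in $L^1(\G)$. Indeed, the map $x\mapsto w_{AB}(x,\cdot)$ is Bochner integrable for $m$. Replacing it by a nearby simple function moves the elements of $\Phi$, by a uniformly small amount, into a bounded subset of a finite-dimensional space. Finally, by duality, for bounded $f$,
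\begin{equation}\label{dual}
\|W_{AB}f\|_m\le\Lambda\sup_{\varphi\in\Phi}\Big|\int_\G\varphi f\,dx\Big|.
\end{equation}

\subsection{Regularizing inputs}

We set $\Psi(\delta)=\delta\sqrt{1+\log^+(1/\delta)}$ and $\Psi(0)=0$. This function is increasing, and $\Psi(\delta)/\delta$ is non-increasing.

We call an input $g$ \emph{regularizing} if for each $R$ there is $\kappa_R\in L^1_{\rm loc}[0,\infty)$ such that, for almost every $t$,
\begin{equation}\label{reg}
\Big|\int_\G\varphi\,\big[F(g_A(t)+a)-F(g_A(t)+b)\big]dx\Big|\le\kappa_R(t)\,\|F\|_\infty\,\Psi(\|a-b\|_m)
\end{equation}
for all $A$, all $\varphi\in\Phi$, all $a,b\in\A_R$, and all bounded Borel $F:\R\to\R$.

We call $g$ \emph{diffuse} if, for almost every $t$ and all $A$, $R$,
\[
\lim_{j\to\infty}\ \sup_{a\in\A_R}\|F_j(g_A(t)+a)\|_m=0
\]
whenever the $F_j$ are uniformly bounded Borel functions tending to $0$ in $L^1_{\rm loc}(\R)$.

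\begin{lemma}\label{RegDiffuse}
Let $g$ be regularizing.

\noindent(i) The input $g$ is diffuse.

\noindent(ii) If $F$ has locally bounded variation, then for almost every $t\le T$ and all $a,b\in\A_R$,
\[
\|F(g_A(t)+a)-F(g_A(t)+b)\|_m\le C(F,g,R,T)\,\kappa_R(t)\,\Psi(\|a-b\|_m).
\]
\end{lemma}

\begin{proof}
(i) Fix $t$. We may assume that the $F_j$ vanish outside a bounded interval containing all the values of $g_A(t)+a$, $a\in\A_R$. Let $0<\delta\le1$. Apply (\ref{reg}) to $|F_j|$, $\varphi=\rho$, and $b=a+c\in\A_{R+1}$, and average over $c\in[0,\delta]$. This gives
\[
\|F_j(g_A(t)+a)\|_m\le\delta^{-1}\|F_j\|_{L^1(\R)}+\kappa_{R+1}(t)\|F_j\|_\infty\Psi(\delta).
\]
Let $j\to\infty$, and then $\delta\to0$.

(ii) On the relevant bounded interval $F$ is a difference of two bounded non-decreasing functions, so we may assume that $F$ is such a function. Then
\[
|F(g_A+a)-F(g_A+b)|=F(g_A+\max(a,b))-F(g_A+\min(a,b)),
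\]
and we apply (\ref{reg}) with $\varphi=\rho$.
\end{proof}

\begin{lemma}\label{Compact}
Let $g$ be diffuse. Let $S^j_A\to S_A$ in $L^1_{\rm loc}(\R)$ and $u^{0,j}\to u^0$ in $L^1(m)$, where all these functions are Borel and uniformly bounded. Let $u^j$ be a solution for the data $S^j$, $u^{0,j}$. Then a subsequence converges in $\mathcal C([0,T],L^1(m))^2$, for every $T$, to a solution for the data $S$, $u^0$. In particular, (\ref{Cauchy}) has a solution.
\end{lemma}

\begin{proof}
We first show that, for almost every $t$,
\begin{equation}\label{cont}
\|S^j_A(g_A(t)+a_j)-S_A(g_A(t)+a)\|_m\to0\quad\text{if }a_j,a\in\A_R,\ \|a_j-a\|_m\to0 .
\end{equation}
Let $F$ be a mollification of $S_A$. The norm in (\ref{cont}) is at most
\[
\sup_{b\in\A_R}\|(S_A^j-S_A)(g_A(t)+b)\|_m+2\sup_{b\in\A_R}\|(S_A-F)(g_A(t)+b)\|_m+\|F'\|_\infty\|a_j-a\|_m .
\]
The first and third terms tend to zero. The second is as small as we wish for a suitable $F$. This proves (\ref{cont}).

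By Remark \ref{Linear}, on $[0,T]$ the potentials $v^j_A(t)$ lie in a fixed $\A_R$ and are uniformly Lipschitz in $t$. Hence a subsequence converges locally uniformly on $\G\times[0,\infty)$ to some $v$. Let $u$ solve the linear equations with $s_A=S_A(g_A+v_A)$ and datum $u^0$. By (\ref{diff}), (\ref{cont}), and dominated convergence, $u^j\to u$ in $\mathcal C([0,T],L^1(m))^2$. Since $W$ is bounded on $L^1(m)^2$, we get $v=Wu$, so $u$ is a solution. For the last assertion, mollify $S_A$ and use Lemma \ref{Lip}.
\end{proof}

\subsection{The random thresholds}

Assume now that $\G$ is not discrete, so that $m$ has no atoms. Fix $\varepsilon>0$, and put
\[
\sigma_n=\varepsilon2^{-n},\qquad L_n=2/\sigma_n,\qquad \eta_n=2^{-n}e^{-4^n}.
\]
For each $n\ge1$ choose a finite set $\mathcal N_n\subset\Phi\times\A_n$ that is $\eta_n$-dense for the distance $\|\varphi-\varphi'\|_1+L_n\|a-a'\|_m$. Then choose $\mu_n>0$ so small that
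\begin{equation}\label{mesh}
\#\mathcal N_n\Big(2\mu_n+\sqrt{2(n+\varepsilon)\mu_n/\sigma_n}\Big)\le\eta_n .
\end{equation}
Since $m$ is non-atomic and inner regular, there are finitely many disjoint compact sets $K_{n,j}$ with
\[
m(K_{n,j})\le\mu_n,\qquad m\Big(\G\smallsetminus\bigcup_jK_{n,j}\Big)\le\mu_n .
\]
Choose continuous functions $\chi_{n,j}:\G\to[0,1]$, equal to one on $K_{n,j}$, whose supports are compact and, for fixed $n$, disjoint. Let $\xi_{n,j}$ be independent random variables, uniform on $[-1,1]$. We define
\begin{equation}\label{theta}
\theta(x)=\sum_{n\ge1}\sigma_n\sum_j\xi_{n,j}\,\chi_{n,j}(x).
\end{equation}
The function $\theta$ is continuous, vanishes at infinity, and satisfies $|\theta|\le\varepsilon$. Its law has compact support in the uniform norm. The construction does not involve the input, the firing rates, the refractory parameters, or the initial datum.

\begin{lemma}\label{Key}
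For every input $h$, the input $(h_E+\theta,h_I+\theta)$ is almost surely regularizing.
\end{lemma}

\begin{proof}
It suffices to treat one index $A$ and one interval $[0,T]$, on which $|h_A|\le M$. We write $h=h_A(\cdot,t)$.

Let $\theta_n$ be the sum of the first $n$ layers in (\ref{theta}), with $\theta_0=0$. Let $V_n$ be the density of $\sum_{i>n}\sigma_i\xi_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. It is supported in $[-\sigma_n,\sigma_n]$. It is the convolution of a probability measure with the uniform density on an interval of length $\sigma_n$. Consequently,
\begin{equation}\label{Vn}
\|V_n\|_2^2\le\sigma_n^{-1},\qquad\|V_n(\cdot-c)-V_n\|_1\le L_n|c| .
\end{equation}
Also, $\mathbb E\,V_n(\cdot-\sigma_n\xi_n)=V_{n-1}$. For $\varphi\in\Phi$ and bounded $a$, we set
\[
f_n^{\varphi,a}(z)=\int_\G\varphi(x)\,V_n\big(z-h(x)-\theta_n(x)-a(x)\big)\,dx,\qquad z\in\R .
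\]
By (\ref{Vn}) and $|\varphi|\le\rho$,
\begin{equation}\label{fLip}
\|f_n^{\varphi,a}-f_n^{\varphi',a'}\|_1\le\|\varphi-\varphi'\|_1+L_n\|a-a'\|_m .
\end{equation}

\emph{Step 1: one layer.} Fix $(\varphi,a)\in\mathcal N_n$, and let $\mathbb E'$ be the expectation conditioned on the first $n-1$ layers. On $K_{n,j}$ we have $\theta_n=\theta_{n-1}+\sigma_n\xi_{n,j}$. The contribution of this set to $f_n^{\varphi,a}$ is therefore
\[
Y_j(z)=\int_{K_{n,j}}\varphi\;V_n(z-h-\theta_{n-1}-a-\sigma_n\xi_{n,j})\,dx,
\]
and its contribution to $f_{n-1}^{\varphi,a}$ is $\mathbb E'Y_j$. The $Y_j$ are conditionally independent, and $\|Y_j\|_2\le m(K_{n,j})\sigma_n^{-1/2}$. Hence
\[
\mathbb E\Big\|\sum_j(Y_j-\mathbb E'Y_j)\Big\|_2^2\le\sum_j\frac{m(K_{n,j})^2}{\sigma_n}\le\frac{\mu_n}{\sigma_n}.
\]
All these functions vanish for $|z|>(1+M)(n+\varepsilon)$. The complement of $\bigcup_jK_{n,j}$ contributes at most $2\mu_n$ to $\|f_n^{\varphi,a}-f_{n-1}^{\varphi,a}\|_1$. By the Cauchy-Schwarz inequality and (\ref{mesh}),
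\[
\mathbb E\|f_n^{\varphi,a}-f_{n-1}^{\varphi,a}\|_1\le\sqrt{1+M}\;\frac{\eta_n}{\#\mathcal N_n}.
\]

\emph{Step 2: all potentials at once.} Put
\[
D_n(t)=2\eta_n+\sum_{(\varphi,a)\in\mathcal N_n}\|f_n^{\varphi,a}-f_{n-1}^{\varphi,a}\|_1,\qquad Z(t)=\sum_{n\ge1}e^{4^n}D_n(t).
\]
These quantities are jointly measurable in $t$ and the $\xi_{n,j}$. By (\ref{fLip}),
\[
\|f_n^{\varphi,a}-f_{n-1}^{\varphi,a}\|_1\le D_n(t)\quad\text{for every }(\varphi,a)\in\Phi\times\A_n .
\]
By Step 1, $\mathbb EZ(t)\le2+\sqrt{1+M}$. Thus $Z\in L^1[0,T]$ almost surely. We fix such a realization, and a time $t$ with $Z(t)<\infty$.

\emph{Step 3: the limit.} Let $\varphi\in\Phi$ and $a\in\A_R$. By Step 2, the functions $f_n^{\varphi,a}$ converge in $L^1(\R)$ to some $f^{\varphi,a}$, and
\[
\|f^{\varphi,a}-f_n^{\varphi,a}\|_1\le Z(t)e^{-4^n}\quad\text{for }n\ge R .
\]
Since $\theta_n\to\theta$ and the support of $V_n$ shrinks to zero, for bounded continuous $F$ we have
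\[
\int_\R Ff^{\varphi,a}\,dz=\int_\G\varphi\,F(h+\theta+a)\,dx .
\]
Both sides are integrals of $F$ against finite signed measures, so the identity holds for every bounded Borel $F$.

Now take $b\in\A_R$, $b\neq a$, and put $\delta=\|a-b\|_m$. By (\ref{fLip}),
\[
\|f^{\varphi,a}-f^{\varphi,b}\|_1\le L_n\delta+2Z(t)e^{-4^n}\quad\text{for }n\ge R.
\]
Choose the least $n\ge R$ with $4^n\ge\log^+(1/\delta)$. Then $e^{-4^n}\le\delta$ and $2^n\le2^{R+1}\sqrt{1+\log^+(1/\delta)}$. This gives (\ref{reg}) with $\kappa_R=2^{R+2}/\varepsilon+2Z$.
\end{proof}

\subsection{The Cauchy problem}

\begin{theorem}\label{Main}
Let $\G$ be a non-discrete, second countable, locally compact Abelian group, and let the kernels satisfy (\ref{W}). Let $\varepsilon>0$, and let $\theta$ be given by (\ref{theta}). For every input $h$, almost surely, the following assertions hold for $g=(h_E+\theta,h_I+\theta)$, simultaneously for all $r_E,r_I\in\R$, all bounded Borel $S_E$, $S_I$, and all $u^0\in L^\infty(\G)^2$.

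\noindent(i) Problem (\ref{Cauchy}) has a solution on $[0,\infty)$.

\noindent(ii) If (\ref{R}) holds, the solution is unique.

\noindent(iii) If (\ref{R}) holds, then for all $M,T>0$ there is a constant $C$ with the following property. If $u^0$, $\tilde u^0$ are bounded by $M$, and $\|u^0-\tilde u^0\|_m\le\delta$ with $\delta>0$, then the potentials satisfy
\begin{equation}\label{stab}
\sup_{t\le T}\|v(t)-\tilde v(t)\|_m\le\delta\exp\Big(C\sqrt{1+\log^+(1/\delta)}\Big).
\end{equation}

\noindent(iv) Let (\ref{R}) hold. Let $u^{0,j}\to u^0$ in $L^1_{\rm loc}(\G)$ and $S_A^j\to S_A$ in $L^1_{\rm loc}(\R)$, where all these functions are Borel and uniformly bounded. Then any corresponding solutions $u^j$ satisfy $\sup_{t\le T}\|u^j(t)-u(t)\|_m\to0$ for every $T$.
\end{theorem}

\begin{proof}
By Lemma \ref{Key}, $g$ is almost surely regularizing, and we use only this property. Assertion (i) follows from Lemmas \ref{RegDiffuse}-(i) and \ref{Compact}.

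Let $u$, $\tilde u$ be any two solutions with data as in (iii). By (\ref{apriori}), their potentials lie in a fixed $\A_R$ for $t\le T$. Put
\[
y(t)=\|v(t)-\tilde v(t)\|_m,\qquad d_B=u_B-\tilde u_B,\qquad \Delta_B=S_B(g_B+v_B)-S_B(g_B+\tilde v_B).
\]
We claim that
\begin{equation}\label{claim}
\|W_{AB}d_B(t)\|_m\le C\delta+C\int_0^t\kappa_R\,\Psi(y)\,dt' .
\end{equation}
If $r_B=0$, then
\[
W_{AB}d_B(t)=e^{-t}W_{AB}d_B(0)+\int_0^te^{-(t-t')}W_{AB}\Delta_B(t')\,dt',
\]
and (\ref{claim}) follows from (\ref{dual}) and (\ref{reg}). If $S_B$ has locally bounded variation, then (\ref{diff}) and Lemma \ref{RegDiffuse}-(ii) give a bound of the same form for $\|d_B(t)\|_m$, which implies (\ref{claim}).

Summing over $A$ and $B$, we get $y(t)\le Y(t):=C\delta+C\int_0^t\kappa_R\Psi(y)\,dt'$, with $C\ge1$. Since $Y\ge\delta$, almost everywhere
\[
Y'\le C\kappa_R\Psi(Y)\le C\kappa_R\sqrt{1+\log^+(1/\delta)}\;Y .
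\]
Integrating, we obtain (\ref{stab}).

If $u^0=\tilde u^0$, we let $\delta\to0$ in (\ref{stab}) and find $v=\tilde v$. Then $u=\tilde u$ by (\ref{diff}). This proves (ii) and (iii). Finally, by Lemma \ref{Compact} and (ii), every subsequence of $u^j$ has a further subsequence converging to $u$, which proves (iv).
\end{proof}

\begin{remark}\label{Prev}
(i) By assertion (iv), for Heaviside firing rates the solution does not depend on the value assigned at the jump. All uniformly bounded sigmoid approximations have this solution as their limit.

\noindent(ii) The regularizing inputs form a Borel subset of $\mathcal C([0,\infty),L^\infty(\G))^2$. Indeed, the best constant $\kappa_R(t)$ in (\ref{reg}) can be computed with continuous $F$, so it is a lower semicontinuous function of $g(t)$. By Fatou's lemma, $\int_0^T\kappa_R\,dt$ is lower semicontinuous in $g$. By Lemma \ref{Key}, every translate of this Borel set has full measure for the compactly supported law of $(\theta,\theta)$. Thus the set is prevalent in the sense of \cite{HSY}, and in particular dense. The same holds in the space $L^\infty(\G)^2$ of static inputs.
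\end{remark}

\section{The role of the group and of the refractory term}\label{Sharp}

In this section only the excitatory population is active. We take $S_I=0$, $u^0_I=0$, and all kernels except $w_{EE}$ equal to zero, and we drop the indices.

\subsection{Exceptional inputs and discrete groups}

\begin{lemma}\label{Two}
Let $S$ be the Heaviside function, $r=0$, and $W1\ge1$. Let $g$ be static, with $-1<g<0$. If $Wu^0=-g$, then (\ref{Cauchy}) has at least two solutions.
\end{lemma}

\begin{proof}
For $u=e^{-t}u^0$ and $t>0$ we have $Wu+g=(1-e^{-t})g<0$. For $u=e^{-t}u^0+1-e^{-t}$ we have $Wu+g=(1-e^{-t})(g+W1)>0$. So both functions are solutions.
\end{proof}

On a compact group, the lemma applies to $w=1$ and $g=-1/2$. Thus Theorem \ref{Main} cannot hold for every input without a perturbation. On a discrete group, the identity is a convolution operator with an integrable kernel, and the lemma applies to every static $g$ with $-1<g<0$. Hence Theorem \ref{Main} fails on every discrete group.

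\subsection{Refractoriness and bounded variation}

When $r\ne0$, the factor $1-ru$ can oscillate in phase with the firing rate and undo the spatial averaging.

\begin{theorem}\label{Counter}
Let $\G$ be compact and infinite, $w=1$, $r=1$, and $0<\alpha<1$. There is a positive bounded $\alpha$-H\"older function $S$ with the following property. For every static regularizing input $g$, there is a datum $u^0$ with values in $(0,1)$ for which (\ref{Cauchy}) has at least two solutions.
\end{theorem}

\begin{proof}
We may assume that $\alpha\ge0.9$. Fix $\gamma$ with $\alpha<\gamma<(1+\alpha)/2$, and an integer $N>\gamma/(1-\gamma)$. The Weierstrass function
\[
S(z)=4+\sum_{j\ge0}2^{-\alpha j}\sin(2^jz)
\]
is $\alpha$-H\"older and takes values in $[1,7]$. By the intermediate value theorem there is $a_*\in[0,1]$ with $a_*=\int\frac{S}{1+S}(g+a_*)\,dx$. We define the following functions on $\G$:
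\[
z=g+a_*,\qquad s=S(z),\qquad\Delta_b=S(z+b)-S(z)\quad(b\in\R).
\]
By (\ref{reg}) with $\varphi=1$, for bounded Borel $F$ and $|b|\le1$,
\begin{equation}\label{shift}
\Big|\int[F(z+b)-F(z)]\,dx\Big|\le C\|F\|_\infty\Psi(|b|).
\end{equation}

\emph{Step 1: functions of $s$ are negligible.} Let $\Gamma\in\mathcal C^2[1,7]$. Then $\Gamma(S(z+b))-\Gamma(s)=\Gamma'(s)\Delta_b+O(|b|^{2\alpha})$. By (\ref{shift}) with $F=\Gamma\circ S$,
\begin{equation}\label{negl}
\int\Gamma'(s)\Delta_b\,dx=o(|b|^\gamma)\quad\text{as }b\to0.
\end{equation}

\emph{Step 2: a resonant function.} Put $f_0=\sum_{n\ge0}2^{-(\gamma-\alpha)n}\cos(2^nz)$. We have $|\int e^{i\xi z}dx|\le C|\xi|^{-1/2}$ for $\xi\ne0$. For $|\xi|\ge\pi$ this is (\ref{shift}) with $b=\pi/\xi$, and otherwise it is trivial. Moreover,
\[
\cos(2^nz)\big[\sin(2^j(z+b))-\sin(2^jz)\big]
=\tfrac12\operatorname{Im}\Big[(e^{i2^jb}-1)\big(e^{i(2^j+2^n)z}+e^{i(2^j-2^n)z}\big)\Big].
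\]
A zero frequency occurs only for $n=j$, and all the other frequencies have absolute value at least $2^{j-1}$. The total contribution of the latter to $\int f_0\Delta_b\,dx$ is at most $C|b|\sum_{n,j}2^{-(\gamma-\alpha)n}2^{(1/2-\alpha)j}$. Therefore
\[
\int f_0\Delta_b\,dx=\tfrac12\sum_{j\ge0}2^{-\gamma j}\sin(2^jb)+O(|b|).
\]
For small $b>0$, choose $J\ge1$ with $\pi/4<2^Jb\le\pi/2$. The terms of the last sum with $j\le J+1$ are non-negative. The term $j=J$ exceeds $0.7\cdot2^{-\gamma J}$. The terms with $j\ge J+2$ have total absolute value at most $2^{-\gamma J}2^{-2\gamma}/(1-2^{-\gamma})<0.62\cdot2^{-\gamma J}$. Since the sum is odd in $b$, there is $c_0>0$ such that
\begin{equation}\label{res}
\operatorname{sign}(b)\int f_0\Delta_b\,dx\ge c_0|b|^\gamma\quad\text{for small }|b|.
\end{equation}

\emph{Step 3: the initial datum.} Choose a polynomial $Q$ such that $f=f_0-Q(s)$ is orthogonal to $1,s,\dots,s^N$ in $L^2(\G)$. Choose $\lambda>0$ so small that
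\[
u^0=\frac{s}{1+s}-\lambda f
\]
takes values in $(0,1)$. Then $\int u^0dx=a_*$, and $1-u^0=\lambda f_0+(1+s)^{-1}-\lambda Q(s)$. By (\ref{negl}) and (\ref{res}), there is $c>0$ such that
\begin{equation}\label{push}
\operatorname{sign}(b)\int(1-u^0)\Delta_b\,dx\ge2c|b|^\gamma\quad\text{for small }|b|.
\end{equation}
The function $\bar u=s/(1+s)-\lambda fe^{-(1+s)t}$ satisfies $\partial_t\bar u=-\bar u+(1-\bar u)s$ and $\bar u(0)=u^0$. By the orthogonality, $\int\partial_t\bar u\,dx=O(t^N)$.

\emph{Step 4: escape in both directions.} For small $\delta\neq0$, let $u$ be a solution with datum $u^0+\delta$, given by Lemma \ref{Compact}. The function $b(t)=\int u\,dx-a_*$ is $\mathcal C^1$, because $S$ is continuous, and $b(0)=\delta$. The difference $d=u-\bar u$ satisfies
\[
\partial_td=-(1+S(z+b))\,d+(1-\bar u)\Delta_b .
\]
Put $b^*(t)=\max_{[0,t]}|b|$. For $t\le1$ we obtain $\|d(t)\|_\infty\le|\delta|+Ct\,b^*(t)^\alpha$. Since $\bar u=u^0+O(t)$, it follows that
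\begin{equation}\label{bprime}
b'(t)=\int(1-u^0)\Delta_{b(t)}\,dx+O\big(t^N+|\delta|+t\,b^*(t)^\alpha\big),
\end{equation}
uniformly in $\delta$.

Fix a small $b_0>0$, and let $0<\delta<b_0/2$. By (\ref{push}) and (\ref{bprime}), $b'(0)>c\,b(0)^\gamma$. Consider the maximal initial interval on which $b<b_0$ and $b'>c\,b^\gamma$. On this interval $b^*=b\ge\delta$, and
\begin{equation}\label{escape}
b(t)^{1-\gamma}\ge c(1-\gamma)\,t .
\end{equation}
In particular $t<1$ there. The error in (\ref{bprime}) is then $O(b^{N(1-\gamma)}+b+b^{1-\gamma+\alpha})$, and all three exponents exceed $\gamma$. If $b_0$ is small enough, independently of $\delta$, we get $b'\ge\frac32c\,b^\gamma$ on the closure of the interval. So the interval ends only when $b=b_0$. Since $b'$ is bounded on $[0,1]$ uniformly in $\delta$, inequality (\ref{escape}) holds on an interval $[0,t_1]$, with $t_1>0$ independent of $\delta$.

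Letting $\delta\downarrow0$ and using Lemma \ref{Compact}, we obtain a solution with datum $u^0$ and $\int u\,dx>a_*$ for small $t>0$. The same argument, applied to $-b$ with $\delta\uparrow0$, gives a solution with $\int u\,dx<a_*$ for small $t>0$.
\end{proof}

By Remark \ref{Prev}, the inputs in Theorem \ref{Counter} form a prevalent set of static inputs. Two prevalent sets always meet, see \cite{HSY}. Hence, for this firing rate, the static inputs that give uniqueness for all data do not form a prevalent set.

\section{$p$-Adic models with explicit thresholds}\label{Padic}

On the $p$-adic integers the tree structure provides a deterministic H\"older threshold that works for firing rates of bounded variation.

\subsection{A hierarchical threshold}

We write $x=\sum_{j\ge0}x_jp^j\in\Zp$. Under the Haar measure, the digits $x_j$ are independent and uniform on $\{0,\dots,p-1\}$. Let $\mathcal D^l$ be the space of functions of the first $l$ digits, that is, of functions on the leaves of the tree $G_l=\Zp/p^l\Zp$. Let $P_l$ be the projection onto $\mathcal D^l$ given by averaging over the balls of radius $p^{-l}$.

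Fix $\varepsilon>0$ and $0<\alpha\le1/2$. Put $l_n=\lfloor n/\alpha\rfloor$, so that $l_{n+1}\ge l_n+2$, and define
\begin{equation}\label{vartheta}
\vartheta(x)=\varepsilon\sum_{n\ge0}\left(x_{l_n}+x_{l_n+1}\right)p^{-n-1}.
\end{equation}
In this section $\sigma_n=\varepsilon p^{-n}$. The sum $\vartheta_n$ of the first $n$ terms belongs to $\mathcal D^{l_n}$. The tail $\vartheta-\vartheta_n$ is independent of the first $l_n$ digits, and it is the sum of two independent variables uniform on $[0,\sigma_n]$. Its density $T_n$ is thus triangular. It is supported in $[0,2\sigma_n]$, bounded by $\sigma_n^{-1}$, and Lipschitz with constant $\sigma_n^{-2}$.

If $|x-x'|_p\le p^{-l}$, then taking $n=\lfloor\alpha l\rfloor$ gives $|\vartheta(x)-\vartheta(x')|\le2\varepsilon p^{1-\alpha l}$. Hence $\vartheta$ is $\alpha$-H\"older.

\begin{lemma}\label{Density}
Let $\beta>\alpha$. Suppose that $\varphi\ge0$, $\|\varphi\|_1\le R$, $a\in L^\infty(\Zp)$, and
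\[
\|\varphi-P_l\varphi\|_1\le Rp^{-\beta l},\qquad\|a-P_la\|_\infty\le Rp^{-\beta l}\qquad(l\ge0).
\]
Then the image of the measure $\varphi\,dx$ under $\vartheta+a$ has a density bounded by a constant depending only on $R$, $p$, $\alpha$, $\beta$, $\varepsilon$.
\end{lemma}

\begin{proof}
Put $\varphi_n=P_{l_n}\varphi$, $a_n=P_{l_n}a$, and $e_n=2Rp^{-\beta l_n}$. Then $\|\varphi_{n+1}-\varphi_n\|_1\le e_n$ and $\|a_{n+1}-a_n\|_\infty\le e_n$. Let $f_n$ be the density of the image of $\varphi_n\,dx$ under $\vartheta+a_n$. We have $\|f_0\|_\infty\le R/\varepsilon$. Conditioning on the first $l_{n+1}$ digits, we get
\[
f_j(z)=\int_{\Zp}\varphi_j\,T_{n+1}(z-\vartheta_{n+1}-a_j)\,dx\quad\text{for }j=n,\ n+1 .
\]
Both integrands vanish outside the set $X=\{x;\ |z-\vartheta(x)-a_n(x)|\le2\sigma_{n+1}+e_n\}$. By the definition of $f_n$,
\[
\int_X\varphi_n\,dx\le(4\sigma_{n+1}+2e_n)\|f_n\|_\infty .
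\]
With $q_n=e_n/\sigma_{n+1}$, it follows that
\[
|f_{n+1}(z)-f_n(z)|\le\frac{e_n}{\sigma_{n+1}}+\frac{e_n}{\sigma_{n+1}^2}\int_X\varphi_n\,dx\le q_n+(4q_n+2q_n^2)\|f_n\|_\infty .
\]
The sequence $q_n\le Cp^{-n(\beta/\alpha-1)}$ is summable, so $\sup_n\|f_n\|_\infty\le C$. The measures $f_n\,dz$ converge weakly to the image of $\varphi\,dx$, which inherits the bound.
\end{proof}

\subsection{Well-posedness and discretization}

We assume (\ref{W}) with $k\ge1$, and that for some $\beta>0$ and all $t\le T<\infty$,
\begin{equation}\label{Hbeta}
\omega(x,x')+\|k(x-\cdot)-k(x'-\cdot)\|_1+|h_A(x,t)-h_A(x',t)|\le C_T|x-x'|_p^\beta .
\end{equation}
The conditions on the kernels hold, with $k$ constant, for $\beta$-H\"older kernels on $\Zp\times\Zp$. These include the locally constant kernels that encode connection matrices. They also hold, with $k=1+\sum|w_{AB}|$, for integrable convolution kernels such that $\|w_{AB}(\cdot+y)-w_{AB}\|_1\le C|y|_p^\beta$. We use the norm
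\[
\|f\|_{(k)}=\sup_{x\in\Zp}\int_{\Zp}k(x-y)|f(y)|\,dy .
\]
It dominates $\|f\|_1$ and $\|W_{AB}f\|_\infty$.

Let $S_A^l$ be the convolution of $S_A$ with any smooth probability density supported in $[-p^{-\alpha l},p^{-\alpha l}]$. Its slope may be arbitrarily large. If $S_A$ is Lipschitz, we also allow $S_A^l=S_A$. The discretization of (\ref{Cauchy}) on $G_l$ is
\begin{equation}\label{Cauchy2}
\partial_tu_A^l=-u_A^l+(1-r_Au_A^l)\,S_A^l\big(P_l[(Wu^l)_A+g_A]\big),\qquad u^l(0)=P_lu^0 .
\end{equation}
This is a locally Lipschitz system of $2p^l$ ordinary differential equations. By (\ref{apriori}), it has a unique global solution.

\begin{theorem}\label{Disc}
Assume (\ref{W}) with $k\ge1$, and (\ref{Hbeta}). Let $0<\alpha\le1/2$, $\alpha<\beta$, and $g=(h_E+\vartheta,h_I+\vartheta)$. Let $S_E$, $S_I$ have bounded variation on $\R$, and let $r_E,r_I\in\R$.

\noindent(i) For every $u^0\in L^\infty(\Zp)^2$, problem (\ref{Cauchy}) has a unique solution. For initial data bounded by $M$,
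\[
\sup_{t\le T}\|u(t)-\tilde u(t)\|_{(k)}\le C\|u^0-\tilde u^0\|_{(k)} .
\]
\noindent(ii) For $u^0$ bounded by $M$,
\[
\sup_{t\le T}\|u^l(t)-u(t)\|_{(k)}\le C\big(\|P_lu^0-u^0\|_{(k)}+p^{-\alpha l}\big).
\]
The right-hand side tends to zero. It is $O(p^{-\alpha l})$ if $u^0$ is $\alpha$-H\"older.

The constant $C$ is independent of $l$. It depends on the firing rates only through their suprema and total variations.
\end{theorem}

\begin{proof}
By (\ref{Hbeta}), the functions $h_A(t)+a$, with $a\in\A_R$ and $t\le T$, are uniformly $\beta$-H\"older. Lemma \ref{Density} with $\varphi=1$ shows that $g$ is diffuse. Hence a solution $u$ exists by Lemma \ref{Compact}.

Put $z_A=g_A+(Wu)_A$. For $t\le T$ these functions are uniformly $\alpha$-H\"older. By Lemma \ref{Density}, the image of $k(x-y)\,dy$ under $z_A(\cdot,t)$ has a density bounded by a constant $C_0$, uniformly in $x\in\Zp$ and $t\le T$.

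Let $\tilde u$ be either a second solution of (\ref{Cauchy}) or the solution $u^l$ of (\ref{Cauchy2}), and let $\tilde s_A$ be its firing term. In both cases $\tilde s_A(y,t)$ lies between the infimum and the supremum of $S_A$ on the closed interval with center $z_A(y,t)$ and radius
\[
\delta(t)=\|\tilde u(t)-u(t)\|_{(k)}+\eta .
\]
In the first case $\eta=0$. In the second case $\eta=Cp^{-\alpha l}$, because
\[
\big|P_l[(Wu^l)_A+g_A]-z_A\big|\le\|(W(u^l-u))_A\|_\infty+\|P_lz_A-z_A\|_\infty .
\]

Let $\Sigma_A(z)$ be the variation of $S_A$ on $(-\infty,z]$. Then
\[
|\tilde s_A-S_A(z_A)|\le\Sigma_A(z_A+\delta)-\Sigma_A(z_A-\delta),
\]
and consequently
\[
\|\tilde s_A-S_A(z_A)\|_{(k)}\le C_0\int_\R\big[\Sigma_A(z+\delta)-\Sigma_A(z-\delta)\big]dz=2C_0\operatorname{Var}(S_A)\,\delta(t).
\]
By (\ref{diff}), $\delta(t)\le C\delta(0)+C\int_0^t\delta\,dt'$. Gronwall's inequality gives both estimates, and the first one implies uniqueness.

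Finally, $\|f\|_{(k)}\le N\|f\|_1+\|(k-N)^+\|_1\|f\|_\infty$ for every $N>0$. Since $P_lu^0\to u^0$ boundedly in $L^1$, we get $\|P_lu^0-u^0\|_{(k)}\to0$. For $\alpha$-H\"older data we use $\|f\|_{(k)}\le\|k\|_1\|f\|_\infty$.
\end{proof}

\begin{remark}
The rate $p^{-\alpha l}$ is optimal for the threshold $\vartheta$. Take zero kernels, $h=0$, $r_A=0$, $u^0=0$, and $S_A(z)=z$ on $[0,2\varepsilon]$. Then $u_A=(1-e^{-t})\vartheta$. Put $n=\lceil\alpha l\rceil$, so that $l_n\ge l$. For any $f\in\mathcal D^l$, the law of $\vartheta-f$ has a density bounded by $\sigma_n^{-1}$. Hence $\|\vartheta-f\|_1\ge\sigma_n/4\ge\varepsilon p^{-\alpha l-1}/4$.
\end{remark}

\begin{remark}
A threshold with H\"older exponent $\alpha>\beta$ cannot work in general. The operator $W=\sum_{l\ge0}p^{-\beta l}P_l$ is the convolution with $\sum_lp^{(1-\beta)l}1_{p^l\Zp}$. This kernel satisfies (\ref{Hbeta}), and $W1>1$. Put $P_{-1}=0$. On the range of $P_l-P_{l-1}$, the operator $W$ is multiplication by $\lambda_l=\sum_{j\ge l}p^{-\beta j}$. Let $g=-1/2+\theta$, where $\theta$ is any $\alpha$-H\"older function with $|\theta|<1/2$. Then the series
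\[
u^0=-\sum_{l\ge0}\lambda_l^{-1}(P_l-P_{l-1})g
\]
converges uniformly, and $Wu^0=-g$. By Lemma \ref{Two}, uniqueness fails for the Heaviside firing rate. Thus, for $\beta\le1/2$, the condition $\alpha<\beta$ is sharp up to the endpoint.
\end{remark}

\section{Final discussion}

On a non-discrete, second countable group, an arbitrarily weak static heterogeneity of the thresholds can take the place of the Lipschitz condition in the Wilson-Cowan model. Without refractoriness, no regularity of the firing rates is needed beyond boundedness and measurability. With refractoriness, locally bounded variation is enough, while H\"older continuity is not. The price is an exceptional set of inputs, which cannot be avoided, and the use of an integral norm for the activities.

Two questions remain open. The datum in Theorem \ref{Counter} is built from the input, and we do not know whether a datum fixed in advance has almost surely a unique solution when (\ref{R}) fails. We also do not know whether a threshold with the properties in Theorem \ref{Disc} exists for $\alpha=\beta\le1/2$, or for $1/2<\alpha<\min\{\beta,1\}$.

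\begin{thebibliography}{99}
\bibitem{WC1} H. R. Wilson, J. D. Cowan, Excitatory and inhibitory interactions in localized populations of model neurons, Biophys. J. 12 (1972), 1--24.
\bibitem{WC2} H. R. Wilson, J. D. Cowan, A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue, Kybernetik 13 (1973), 55--80.
\bibitem{ZZ} W. A. Z\'u\~niga-Galindo, B. A. Zambrano-Luna, Hierarchical Wilson-Cowan models and connection matrices, arXiv:2305.00120.
\bibitem{Av} D. Avitabile, Projection methods for neural field equations, SIAM J. Numer. Anal. 61 (2023); arXiv:2112.03244.
\bibitem{ACDL} D. Avitabile, F. Cavallini, S. Dubinkina, G. J. Lord, Neural field equations with random data, arXiv:2505.16343.
\bibitem{PG} R. Potthast, P. beim Graben, Existence and properties of solutions for neural field equations, Math. Methods Appl. Sci. 33 (2010), 935--949.
\bibitem{CP} J. C. Cordero Ceballos, R. Pinilla Estupi\~nan, Ill posedness of a neural field equation with Heaviside firing rate function, Bolet\'in de Matem\'aticas 22 (2015), 107--115.
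\bibitem{KS} J. Kr\"uger, W. Stannat, Well-posedness of the stochastic neural field equation with discontinuous firing rate, J. Evol. Equ. 18 (2018).
\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217--238.
\bibitem{TCL} R. Thul, S. Coombes, C. R. Laing, Neural field models with threshold noise, J. Math. Neurosci. 6 (2016), article 3.
\bibitem{CG} R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016), 2323--2366.
\bibitem{GG} L. Galeati, M. Gubinelli, Noiseless regularisation by noise, arXiv:2003.14264.
\bibitem{FI} O. Faugeras, J. Inglis, Stochastic neural field equations: a rigorous footing, J. Math. Biol. 71 (2015); arXiv:1311.5446.
\end{thebibliography}

\end{document}
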